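# The Price of Dropping Entropy: Resolution Limits of Gromov–Wasserstein Inference in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Queric, Vincent-Cuaz, Bouveyron and Corneli showed that deleting the entropy from variational inference in a stochastic block model (SBM) gives a semi-relaxed Gromov–Wasserstein (srGW) estimator, which is consistent when cluster proportions are fixed. We determine how far that assumption can be relaxed. On a graph with $N$ nodes, variational inference recovers clusters of size of order $\log N$. The srGW estimator needs order $N^{1/2}$, even at its global optimum and with the number of clusters known. With the square-root penalty proposed for model selection, order $N^{1/3}$ suffices, and no tuning does better. For a small cluster hidden in a large one, we find the exact threshold of the unpenalized estimator. It is governed by the ground state energy $P_*$ of the Sherrington–Kirkpatrick spin glass: a planted clique is recovered above $P_*\sqrt{2N/\log 2}\approx1.30\sqrt N$ nodes and missed below. The proof identifies the leading term of the profile likelihood ratio of an SBM fitted with one cluster too many.

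## 1 Introduction

Recent work has brought optimal transport (OT) into the estimation of block models [1, 2], but it is not known what is lost when a transport cost replaces the likelihood. An SBM [3] divides the nodes of a graph into clusters, which determine the edge probabilities. Queric et al. [1] write its variational objective as an srGW cost [4] plus entropy terms. They remove those terms, prove that consistency survives, and select the number of clusters with a square-root penalty. Their guarantees require every cluster to hold a fixed fraction of the nodes. We show that the transport and variational estimators behave very differently without this requirement.

**Small clusters and statistical guarantees.** For fixed proportions, consistency is classical for the likelihood and variational estimators [5] and for the profile likelihood [6]. Dufour et al. [2] prove that least-squares srGW attains the minimax mean squared error, of order $1/N$. That guarantee says nothing about a block with $O(N)$ entries. Much smaller clusters can be found by searches that are given the cluster sizes [7, 8, 9]. For fixed edge probabilities, the information-theoretic limit is of order $\log N$ [7, 9].

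Our second topic is the tendency of clustering criteria to fit noise while missing small groups. Resolution limits are known for modularity [10] and, when there are many clusters, for Bayesian criteria [11, 12]. Lancichinetti and Fortunato [13] observed that a resolution parameter may be unable to prevent both the merging of small groups and the splitting of large ones. Our lower bounds use the same conflict.

To make them sharp, we need the likelihood gained by splitting a homogeneous cluster. Building on [14], Hu et al. [15] bound this gain above by a multiple of $N\log K$, where $K$ clusters are fitted. Dembo, Montanari and Sen [16] showed that $P_*$ governs extremal cuts of random graphs. Their result does not determine the likelihood gain, because the likelihood rescales unbalanced splits and also rewards differences of degree.

**Contributions.** We find the order of the smallest cluster size that guarantees exact recovery.

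| Estimator | Cluster size | Results |
|---|---|---|
| srGW without penalty | $N^{1/2}$ | Theorems 1 and 3 |
| srGW with the square-root penalty, best tuning | $N^{1/3}$ | Theorems 1 and 4 |
| srGW with penalty $\sum_k\alpha_k^q$, $0\le q<1$, best tuning | $N^{(1-q)/(2-q)}$ | Theorems 1 and 4 |
| Variational inference, or srGW with a marginal entropy penalty | $\log N$ | Theorem 1 and [9] |

Theorem 3 also gives the exact constant for a small cluster nested in a large one. It rests on Theorem 2, which shows that one spare cluster raises the profile log-likelihood by $P_*^2$ times the size of the largest cluster. To our knowledge, neither this limit nor the separation above was known.

Section 2 defines the estimators and Section 3 the models. Section 4 states the results, and Section 5 applies them to planted cliques. The main proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $p(x|\theta)=\theta^x(1-\theta)^{1-x}$. The Bernoulli Kullback–Leibler divergence is $\mathrm{kl}$, and $H$ is the Shannon entropy. Two labellings satisfy $z\simeq z'$ if they induce the same partition. "With high probability" (whp) means with probability tending to one as $N\to\infty$. Graphs are undirected and have no loops.

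## 2 Gromov–Wasserstein estimators

**The objectives.** Let $A$ be the adjacency matrix. A transport plan is a matrix $T\in\mathbb R_+^{N\times K}$ whose rows sum to $1/N$. For symmetric $\Theta\in[0,1]^{K\times K}$, the srGW cost with likelihood loss is
$$L(T,\Theta)=-\sum_{i\ne j}\sum_{k,l}T_{ik}T_{jl}\log p(A_{ij}|\Theta_{kl}).$$
The diagonal is omitted, as in [1], and $0\log0=0$. For $q\in[0,1)$ let
$$H_q(\alpha)=\frac1{1-q}\Big(\sum_{k:\alpha_k>0}\alpha_k^q-1\Big),$$
and let $H_1=H$. We study the global solutions $(\widehat T,\widehat\Theta)$ of
$$\min_{T,\Theta}\ L(T,\Theta)+\frac{2\mu}{N}H_q(T^\top\mathbf 1_N),\qquad\mu\ge0.\tag{1}$$
The unpenalized estimator of [1] is the case $\mu=0$. Their penalty $\lambda\sum_k\sqrt{\alpha_k}$ is the case $q=1/2$, with $\lambda=4\mu/N$. They show that variational inference is the problem
$$\min_{T,\Theta}\ L(T,\Theta)-\frac2N\big[H(T)-H(T^\top\mathbf 1_N)\big].\tag{2}$$

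**Reduction to partitions.** For $z\in[K]^N$ with cluster sizes $m=(m_k)$, put
$$p(A|z,\Theta)=\prod_{i<j}p(A_{ij}|\Theta_{z_iz_j}),\qquad\Lambda(z)=\max_\Theta\log p(A|z,\Theta).$$
The maximum is attained at the block averages $\bar A_{kl}$. We say that $z$ is *supported* by $T$ if $T_{iz_i}>0$ for all $i$.

**Lemma 1.** *Problem (1) has solutions. If $(\widehat T,\widehat\Theta)$ is one, then every $z$ supported by $\widehat T$ maximizes $\Lambda(z)-\mu NH_q(m/N)$, and $\widehat\Theta$ maximizes $p(A|z,\cdot)$.*

*Proof.* Given $(T,\Theta)$, draw the $z_i$ independently from the rows of $NT$, and consider the hard plan defined by $z$. Its expected cost is $L(T,\Theta)$, because no term has $i=j$. Its expected penalty is at most that of $T$, because $H_q$ is concave. Hence the minimum is attained among hard plans, and at an optimum every outcome of the draw is optimal. ∎

## 3 Stochastic block models

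The true labels $Z\in[K^*]^N$ are deterministic; random labels are handled by conditioning. They define clusters $C_a$ of sizes $n_a\ge1$, the smallest size being $n_{\min}$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Theta^*_{Z_iZ_j}$.

**Assumptions.** The integers $K\ge K^*$ and the symmetric matrix $\Theta^*\in[0,1]^{K^*\times K^*}$ do not depend on $N$. The rows of $\Theta^*$ are distinct. We drop Assumption A3 of [1], which bounds the proportions away from zero.

We call (1) *exact* if every solution $\widehat T$ is the hard plan of a labelling $z\simeq Z$. Exactness includes selecting $K^*$ clusters. When $n_{\min}\to\infty$, it also implies consistency of $\widehat\Theta$ on the occupied clusters.

**A cluster nested in another.** The lower bounds use the following construction. The *base model* is an SBM with $K_0\ge1$ clusters $V_1,\dots,V_{K_0}$, labels $Z^0$, and a fixed matrix $\Theta^0\in(0,1)^{K_0\times K_0}$ with distinct rows. Each cluster has at least $\gamma N$ nodes, for a fixed $\gamma>0$. Let $A^0$ be its adjacency matrix.

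Take $S\subset V_1$ of size $1\le s\le|V_1|/2$, and fix $\theta\in[0,1]$ with $\theta\ne\Theta^0_{11}$. The *nested model* is obtained from $A^0$ by redrawing the edges inside $S$ with probability $\theta$. It is an SBM with $K^*=K_0+1$ clusters, and it satisfies our assumptions. We write
$$\bar n=\max_a|V_a|,\qquad\kappa=\mathrm{kl}(\theta,\Theta^0_{11}).$$

## 4 Resolution limits of Gromov–Wasserstein inference

### 4.1 Sufficient cluster sizes

**Theorem 1.** *There is a constant $C$, depending only on $\Theta^*,K,q,\mu$, for which the following hold.*

*(a) If $K=K^*$, $\mu=0$ and $n_{\min}\ge C\sqrt N$, then (1) is exact whp.*

*(b) Let $K\ge K^*$ and fix $\mu>1$. Suppose that $q<1$ and $n_{\min}\ge CN^{(1-q)/(2-q)}$, or that $q=1$ and $n_{\min}\ge C\log N$. Then (1) is exact whp.*

*(c) If $K=K^*$ and $n_{\min}\ge C\log N$, then whp, for every solution of (2), the labels $\hat z_i=\arg\max_k\widehat T_{ik}$ satisfy $\hat z\simeq Z$.*

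*Proof.* See Appendix A. ∎

**Remark 1.** For the square-root penalty, $\mu>1$ means $\lambda>4/N$. This covers the value $\lambda\approx10/N$ found empirically in [1]. The case $q=1$ shows that the marginal entropy in (2) is compatible with sparse plans. Only the term $H(T)$ needs to be removed.

We now show that the orders in (a) and (b) cannot be lowered.

### 4.2 The value of a spare cluster

For independent standard Gaussian variables $g_{ij}$, let
$$P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}g_{ij}\sigma_i\sigma_j .$$
The limit exists [17], is positive, and is given by the Parisi formula [18]. Numerically, $P_*\approx0.7632$.

Let $f(K)=\min_{T,\Theta}L(T,\Theta)$. It is noted in [1] that $f$ is nonincreasing. The next result gives its first drop beyond the true number of clusters.

**Theorem 2.** *In the base model,*
$$\frac{N^2}2\big[f(K_0)-f(K_0+1)\big]=\max_{z\in[K_0+1]^N}\Lambda(z)-\max_{z\in[K_0]^N}\Lambda(z)=P_*^2\,\bar n+o_{\mathbb P}(N).$$

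*Proof.* See Appendices B and C. ∎

**Remark 2.** As in Wilks' theorem, the limit does not depend on the edge probabilities. For a dense Erdős–Rényi graph it is about $0.582N$, whereas counting partitions gives the upper bound $N\log2\approx0.693N$.

### 4.3 The unpenalized estimator

In the nested model, giving a label to $S$ gains about $\kappa s^2/2$ in log-likelihood. Spending that label on noise gains $P_*^2\bar n$. The two gains balance at
$$s_*=P_*\sqrt{2\bar n/\kappa}.$$

**Theorem 3.** *Consider the nested model with $K=K^*$ and $\mu=0$, and fix $\varepsilon\in(0,1)$.*

*(a) If $s\ge(1+\varepsilon)s_*$, then (1) is exact whp.*

*(b) If $s\le(1-\varepsilon)s_*$, there are constants $c,C>0$ such that whp every solution has the following properties. Each estimated proportion is at least $c$. For some surjection $\phi:[K_0+1]\to[K_0]$,*
$$\max_{k,l}\big|\widehat\Theta_{kl}-\Theta^0_{\phi(k)\phi(l)}\big|\le CN^{-1/2}.$$

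*Proof.* See Appendix C. ∎

In case (b), two rows of $\widehat\Theta$ become equal in the limit. Thus $\widehat\Theta$ stays away from every relabelling of $\Theta^*$, and the conclusion of Theorem 2 of [1] fails. For $\log N\ll s\le(1-\varepsilon)s_*$, variational inference recovers every label on the same graph.

**Remark 3.** Lemma 2 of [1] places the srGW cost within $O(1/N)$ of the normalized log-likelihood. Before normalization this gap is $O(N)$, which can exceed the entire signal of a cluster of order $\sqrt N$ nodes.

### 4.4 The penalized estimators

A penalty can help, since it charges more for halving a large cluster than for detaching a small one. For $q\in[0,1)$ define
$$s_q=\left(\frac{2P_*^2\,\bar n^{1-q}}{(2^{1-q}-1)\,\kappa}\right)^{1/(2-q)}.$$

**Theorem 4.** *Consider the nested model with $K\ge K^*$ and $q\in[0,1)$. Suppose that $s\le(1-\varepsilon)s_q$ for a fixed $\varepsilon\in(0,1)$. Then whp, simultaneously for all $\mu\ge0$, no solution of (1) supports a labelling $z\simeq Z$.*

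*Proof.* See Appendix C. ∎

The statement applies even when $\mu$ is chosen with knowledge of both the graph and the true labels. The case $q=0$ shows that charging a fixed price per cluster does not improve on the unpenalized threshold, since $s_0=s_*$.

## 5 The planted clique example

Take $K_0=1$, $\Theta^0=1/2$ and $\theta=1$, so that $S$ is a planted clique and $\kappa=\log2$.

**Without penalty.** The threshold is $s_*\approx1.296\sqrt N$. The algorithm of Deshpande and Montanari [19] finds cliques of size $(1+\varepsilon)\sqrt{N/e}\approx0.607\sqrt N$ in polynomial time. The global srGW optimum therefore misses cliques that can be found efficiently. This conclusion does not depend on the numerical value of $P_*$: the greedy bound $P_*\ge\frac23\sqrt{2/\pi}$ [20] already gives $s_*>0.9\sqrt N$.

**With the square-root penalty.** Every tuning fails below $s_{1/2}\approx2.54N^{1/3}$, while $\lambda=8/N$ succeeds above $CN^{1/3}$. An algorithm solving this penalized problem whp would thus recover cliques of size $N^{0.4}$. Under the planted clique conjecture, no polynomial-time algorithm does so. The penalized problem is then hard even on graphs drawn from a two-cluster SBM.

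## 6 Conclusion and perspectives

The assumption of fixed proportions in [1] can be relaxed to proportions of order $N^{-1/2}$ for the unpenalized estimator and $N^{-2/3}$ for the penalized one, and no further. Keeping the marginal entropy restores the optimal order $(\log N)/N$.

These results concern global optima, the likelihood loss, dense graphs and fixed $K$. For $0<q<1$, our upper and lower bounds match in order but not in constant. The value of two or more spare clusters also remains open.

## Appendix A. Proofs of recovery

### A.1 A uniform likelihood bound

For $z\in[K]^N$, let $R_{ak}=|\{i\in C_a:z_i=k\}|$ and define
$$\ell(z)=\Lambda(z)-\log p(A|Z,\Theta^*),\qquad \mathcal H(z)=\sum_{a,k}R_{ak}\log\frac{n_a}{R_{ak}},$$
$$r(z)=\max_{k,\ a\ne a'}\min(R_{ak},R_{a'k}).$$
Sums run over nonzero entries, and empty maxima are zero. We have $\ell(Z)\ge0$ and $0\le\mathcal H\le N\log K$. At most $e^{\mathcal H(z)}$ labellings share the matrix $R$ of $z$. The equality $r(z)=0$ means that $z$ refines $Z$.

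Let $\Delta$ be the smallest nonzero gap between entries of $\Theta^*$, or $1$ if there is none. Call a cluster $b$ *visible* if $n_b\ge25\Delta^{-2}\log N$. Set
$$D(z)=\max\big\{n_b\min(R_{ak},R_{a'k}):\ k\in[K],\ b\text{ visible},\ \Theta^*_{ab}\ne\Theta^*_{a'b}\big\}.$$
If all clusters are visible, then $D\ge n_{\min}r$, because the rows of $\Theta^*$ are distinct.

**Lemma A.1.** *Let $c_0=\Delta^2/32$ and $C_0=3K^2+1$. Whp,*
$$\sum_z\exp\big(\ell(z)-\mathcal H(z)+c_0D(z)\big)\le N^{C_0}.\tag{3}$$
*In particular, for every $z$,*
$$\ell(z)\le\mathcal H(z)-c_0D(z)+C_0\log N.\tag{4}$$

*Proof.* Put $d_b(i)=\sum_{j\in C_b}A_{ij}$. Let $\mathcal G$ be the event that $|d_b(i)-n_b\Theta^*_{Z_ib}|\le\Delta n_b/4$ for every $i$ and every visible $b$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)=O(1/N)$.

Let $\mathbb Q_{z,\Theta}$ be the law of the SBM with parameters $(z,\Theta)$. We claim that
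$$\mathbb Q_{z,\Theta}(\mathcal G)\le e^{-c_0D(z)}.$$
Assume $D(z)>0$. Take $k,a,a',b$ attaining it, with $\Theta^*_{ab}>\Theta^*_{a'b}$, and put $t=D(z)/n_b$. Choose sets $I\subset C_a$ and $I'\subset C_{a'}$ of $t$ nodes each, all labelled $k$ by $z$. Let
$$U=\sum_{i\in I}d_b(i)-\sum_{i\in I'}d_b(i).$$
On $\mathcal G$ we have $U\ge t\Delta n_b/2$. Under $\mathbb Q_{z,\Theta}$ the means cancel, apart from the missing loops, so $|\mathbb EU|\le t\le t\Delta n_b/4$. As a linear form in the independent edges, $U$ has squared coefficients summing to at most $4tn_b$. Hoeffding's inequality proves the claim.

For each $z$, the matrix of block averages lies in a deterministic set of at most $N^{2K^2}$ matrices. Summing likelihood ratios over that set gives
$$\mathbb E[e^{\ell(z)}\mathbf 1_{\mathcal G}]\le N^{2K^2}e^{-c_0D(z)}.$$
Also $\sum_ze^{-\mathcal H(z)}\le(N+1)^{K^2}$, by grouping labellings according to $R$. Markov's inequality yields (3). ∎

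If $z$ refines $Z$, then $\ell(z)$ is a sum of at most $K^2$ independent terms $N_{kl}\,\mathrm{kl}(\bar A_{kl},\mathbb E\bar A_{kl})$, where $N_{kl}$ counts the pairs in a block. By Chernoff's bound, each exceeds $x$ with probability at most $2e^{-x}$. Therefore
$$\mathbb Ee^{\beta\ell(z)}\le\Big(\frac2{1-\beta}\Big)^{K^2}\qquad\text{if }r(z)=0\text{ and }0<\beta<1.\tag{5}$$
In particular, $\ell(Z)=O_{\mathbb P}(1)$.

### A.2 Two deterministic lemmas

**Lemma A.2.** *Suppose that (4) holds, $K=K^*$, and $n_{\min}\ge C\log N$ with $C$ large. If $\ell(z)\ge0$ and $\mathcal H(z)\le c_0n_{\min}^2/(2K)$, then $z\simeq Z$.*

*Proof.* Inequality (4) gives $r<n_{\min}/K$. Choose a largest entry in each row of $R$. These entries exceed $r$, so they lie in distinct columns. As $K=K^*$, each column contains one, and all other entries are at most $r$.

A chosen entry contributes at most $n_a-R_{ak}\le Kr$ to $\mathcal H$. Any other entry contributes at most $r\log N$. Hence $\mathcal H\le K^2r\log(eN)$. Applying (4) again gives
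$$r\big(c_0n_{\min}-K^2\log(eN)\big)\le C_0\log N.$$
This forces $r=0$, and so $z\simeq Z$. ∎

For $0<x\le N$ let
$$w(x)=1+\frac{(N/x)^{1-q}-1}{1-q},$$
with $w(x)=1+\log(N/x)$ when $q=1$. Differentiation shows that $-w'(x)\ge1/x$ and that $xw(x)$ is nondecreasing. The excess penalty of $z$ is
$$\Pi_q(z):=NH_q(m/N)-NH_q\big((n_a/N)_a\big)=\sum_{a,k}R_{ak}\big(w(m_k)-w(n_a)\big).$$

**Lemma A.3.** *With $\omega=\max\{\log(eN),w(n_{\min})\}$, every $z$ satisfies*
$$\mathcal H(z)\le\Pi_q(z)+3K^2\omega\,r(z).$$

*Proof.* In each column choose a largest entry and call it dominant. The other entries are at most $r$. The computation in Lemma A.2, applied to columns, gives
$$\mathcal H-\Pi_1=\sum_{a,k}R_{ak}\log(m_k/R_{ak})\le K^2r\log(eN).$$

We compare $\Pi_q$ and $\Pi_1$ term by term. If $m_k\le n_a$, then $w(m_k)-w(n_a)\ge\log(n_a/m_k)$. If $m_k>n_a$, the term of $\Pi_1$ is negative, so it suffices to bound the term of $\Pi_q$ from below. For a nondominant entry, it is at least $-r\omega$. For a dominant entry, monotonicity of $xw(x)$ gives
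$$R_{ak}\big(w(n_a)-w(m_k)\big)\le n_aw(n_a)-n_aw(m_k)\le(m_k-n_a)w(m_k)\le Kr\omega.$$
Summing, $\Pi_1\le\Pi_q+2K^2\omega r$. ∎

### A.3 Proof of Theorem 1

For (a) and (b), it is enough to show that every maximizer of $\ell-\mu\Pi_q$ satisfies $z\simeq Z$. Indeed, a plan that is not hard supports two labellings differing at exactly one node. Both are maximizers by Lemma 1, but they cannot both induce the true partition when $n_{\min}\ge2$.

**(a)** A maximizer has $\ell(z)\ge0$ and $\mathcal H(z)\le N\log K$. Lemma A.2 applies when $C$ is large.

**(b)** The criterion is nonnegative at $Z$. For $q<1$ we have $w(x)\le(N/x)^{1-q}/(1-q)$. So, for every $q$, taking $C$ large makes $n_{\min}/\omega$ as large as needed. If $r(z)\ge1$, Lemma A.3, the inequality $\mu\mathcal H\ge\mathcal H$ and (4) give
$$\ell(z)-\mu\Pi_q(z)\le-\big(c_0n_{\min}-3\mu K^2\omega\big)r(z)+C_0\log N<0.$$

It remains to exclude strict refinements of $Z$, for which $\Pi_q\ge\mathcal H$. Put $d=\sum_a(n_a-\max_kR_{ak})\ge1$. At most $K^K(d+1)^{K^2}$ matrices $R$ have a given $d$. Apart from one largest entry per row, all entries are at most $\min(d,n_a/2)$. Hence $\mathcal H\ge d\log\max(2,n_{\min}/d)$.

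Fix $\beta\in(1/\mu,1)$. By (5), the probability that some strict refinement has $\ell\ge\mu\mathcal H$ is at most a constant times
$$\sum_{d\ge1}(d+1)^{K^2}\max(2,n_{\min}/d)^{-(\beta\mu-1)d}.$$
This tends to zero by dominated convergence.

**(c)** Let $\pi$ be the product law on labellings whose marginals are the rows of $N\widehat T$. We have $NH(\widehat T)=H(\pi)+N\log N$, and concavity gives $H(\widehat T^\top\mathbf 1_N)\ge\mathbb E_\pi H(m/N)$. Comparing the solution of (2) with the true labels and matrix therefore yields
$$0\le\mathbb E_\pi[\ell-\Pi_1]+H(\pi).$$
As $K=K^*$, any $z\not\simeq Z$ has $r(z)\ge1$. For $C$ large, Lemma A.3 with $q=1$ gives
$$\ell-\Pi_1\le\ell-\mathcal H+c_0D-\tfrac12c_0n_{\min}\mathbf 1_{\{z\not\simeq Z\}}.$$
Now use the inequality $\mathbb E_\pi F+H(\pi)\le\log\sum_ze^{F(z)}$ together with (3). We obtain
$$\pi(z\not\simeq Z)\le\frac{2C_0\log N}{c_0n_{\min}}\le\frac14.$$

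Each node $i$ has another node $i'$ in its true cluster. By independence, $\pi(z_i=\hat z_i)\ge\pi(z_i=z_{i'})\ge3/4$. For any $i,j$, the event $\{z\simeq Z,\ z_i=\hat z_i,\ z_j=\hat z_j\}$ thus has positive probability. It follows that $\hat z_i=\hat z_j$ if and only if $Z_i=Z_j$. ∎

## Appendix B. A Gaussian bound for splits of any proportion

Let $W$ be an $n\times n$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. Recall that $\mathbb E\|W\|_{\rm op}^2=O(n)$. The process $X_W(u)=u^\top Wu/\sqrt2$ has covariance $(u\cdot v)^2$. By the definition of $P_*$,
$$X^*:=\max_{\sigma\in\{\pm1\}^n}X_W(\sigma/\sqrt n)\quad\text{satisfies}\quad\mathbb EX^*=(P_*+o(1))\sqrt{2n}.$$
For $B\subset[n]$ with $|B|=j$, define the centered unit vector
$$u_B=\frac{\mathbf 1_B-(j/n)\mathbf 1}{\sqrt{j(n-j)/n}},$$
and let $\Sigma_j=\{u_B:|B|=j\}$. Let $g$ be a standard Gaussian vector independent of $W$.

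**Proposition B.1.** *Fix $\eta\in(0,1/2)$. Uniformly in $\eta n\le j\le(1-\eta)n$ and $t\in[0,1]$,*
$$M_t:=\mathbb E\max_{u\in\Sigma_j}\Big[\sqrt{1-t}\,X_W(u)+\sqrt t\,g\cdot u\Big]\le(P_*+o(1))\sqrt{2n}.$$

We use Talagrand's positivity principle, in the form given by Panchenko [21, Theorem 1].

> For each $\epsilon>0$ there is $v_\epsilon<\infty$ with the following property. In every dimension there is a random function $\xi$ on the unit sphere which, conditionally on auxiliary variables, is a centered Gaussian process with variance at most $v_\epsilon^2$. For every probability measure $\nu$ on the sphere, the tilted probability measure $\nu_\xi\propto e^\xi\nu$ satisfies $\mathbb E\,\nu_\xi^{\otimes2}\{u\cdot v\le-\epsilon\}\le\epsilon$.

Step 2 below adapts Chatterjee's chaos argument [22]. Steps 3 and 4 use an idea of Subag and of Chen, Panchenko and Subag [23, 24]: averaging over nearly orthogonal configurations improves concentration enough to allow an exponential union bound.

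*Proof.* All estimates are uniform in $j$ and $t$. Brackets denote averages over independent samples from the relevant Gibbs measure. Fix $\beta\ge1$.

**Step 1: removing the linear term.** Let $X_t$ be the process in the statement. Take $\xi$ independent of it, with $\epsilon<1$, and set
$$F(t)=\mathbb E\log\sum_{u\in\Sigma_j}e^{\beta\sqrt nX_t(u)+\xi(u)}.$$
The function $x^2-x$ is at most $2\epsilon$ on $[-\epsilon,1]$ and at most $2$ on $[-1,1]$. Gaussian integration by parts and the positivity principle give
$$F'(t)=\frac{\beta^2n}2\,\mathbb E\big\langle(u\cdot v)^2-u\cdot v\big\rangle\le2\epsilon\beta^2n.$$
Moreover, $F(t)\ge\beta\sqrt nM_t$, and Jensen's inequality gives $F(0)\le\beta\sqrt nM_0+n\log2+v_\epsilon^2/2$. Divide by $\beta n$, and let $n\to\infty$, then $\epsilon\to0$, then $\beta\to\infty$. This gives $M_t\le M_0+o(\sqrt n)$.

**Step 2: perturbing $W$ gives nearly orthogonal samples.** Let $G_W\propto e^{\beta\sqrt nX_W}$ be the Gibbs measure on $\Sigma_j$, with normalizing constant $\mathcal Z_W$. Let $W_\rho=\rho W+\sqrt{1-\rho^2}\,W'$, where $W'$ is an independent copy of $W$. Writing $Q(\nu)=\int uu^\top d\nu$, set
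$$c(\rho)=\mathbb E\operatorname{tr}\big(Q(G_W)Q(G_{W_\rho})\big)=\mathbb E\iint(u\cdot v)^2\,dG_W(u)\,dG_{W_\rho}(v).$$
We claim that $c(\rho)\to0$ for each fixed $\rho\in(0,1)$.

Put $b=\eta^3$. For independent uniform $u,v\in\Sigma_j$, Hoeffding's bound for the hypergeometric law gives $\mathbb P(|u\cdot v|>x)\le2e^{-2bnx^2}$. Hence $\mathbb Ee^{bn(u\cdot v)^2}\le3$. Define
$$\Gamma(\rho)=\mathbb E\log\sum_{u,v\in\Sigma_j}\exp\Big(\beta\sqrt n\big[X_W(u)+X_{W_\rho}(v)\big]+(b-\beta^2\rho)\,n\,(u\cdot v)^2\Big)-2\,\mathbb E\log\mathcal Z_W.$$
Permutation invariance makes $\mathbb EG_W$ uniform, so Jensen's inequality gives $\Gamma(0)\le\log3$. For two samples $(u,v)$ and $(u',v')$ of the coupled system, integration by parts gives
$$\Gamma'(\rho)=\beta^2n\,\mathbb E\big\langle(u\cdot v)^2-(u\cdot v')^2\big\rangle-\beta^2n\,\mathbb E\big\langle(u\cdot v)^2\big\rangle\le0.$$
At $\rho_0=b/(2\beta^2)$, Jensen's inequality now yields
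$$\tfrac12bn\,c(\rho_0)\le\Gamma(\rho_0)\le\log3.$$

Expanding the entries of $Q(G_W)$ in Hermite polynomials shows that $c(\rho)=\sum_ka_k\rho^k$, with $a_k\ge0$ and $\sum_ka_k=c(1)\le1$. Thus $c$ is nondecreasing. By concavity, $c(\rho_0^x)\le c(\rho_0)^x$ for $0<x\le1$. The claim follows.

**Step 3: a concentrated substitute for the maximum.** Fix $\delta>0$ and define
$$\Phi(W)=\max\Big\{\int X_W\,d\nu:\ \nu\text{ a probability measure on }\Sigma_j,\ \|Q(\nu)\|_F\le\delta\Big\}.$$
Consider $\nu_W=\mathbb E[G_{W_\rho}\mid W]$. Two conditionally independent copies of $W_\rho$ have correlation $\rho^2$, so
$$\mathbb E\|Q(\nu_W)\|_F^2=c(\rho^2)\to0.$$
Hence $\nu_W$ is admissible whp. In particular, the admissible set, which is deterministic, is nonempty for large $n$. Since $\mathbb E[W\mid W_\rho]=\rho W_\rho$,
$$\mathbb E\int X_W\,d\nu_W=\rho\,\mathbb E\int X_W\,dG_W\ge\rho\Big(M_0-\frac{\sqrt n\log2}\beta\Big).$$
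The event that $\nu_W$ is not admissible contributes $o(\sqrt n)$, by Cauchy–Schwarz and $|X_W|\le\|W\|_{\rm op}$. Letting $\rho\to1$ and $\beta\to\infty$ after $n\to\infty$, we get $\mathbb E\Phi\ge M_0-o(\sqrt n)$.

Each $\int X_Wd\nu$ is a centered Gaussian variable with variance $\|Q(\nu)\|_F^2\le\delta^2$. By Gaussian concentration, $\Phi-\mathbb E\Phi$ is subgaussian with variance proxy $\delta^2$. For $\tau\in\{\pm1\}^n$, the matrix $W^\tau=(\tau_i\tau_kW_{ik})$ has the same law as $W$. Therefore
$$\mathbb E\min_\tau\Phi(W^\tau)\ge M_0-\delta\sqrt{2n\log2}-o(\sqrt n).\tag{6}$$

**Step 4: flipping the spins of a ground state.** Choose $\tau$ attaining $X^*$. Put $e=\mathbf 1/\sqrt n$ and $x=2j/n-1$. For every $u\in\Sigma_j$, the vector $xe+\sqrt{1-x^2}\,u$ has entries $\pm1/\sqrt n$. Since $X_{W^\tau}(e)=X^*$, maximality gives
$$X^*\ge x^2X^*+(1-x^2)X_{W^\tau}(u)+x\sqrt{2(1-x^2)}\;e^\top W^\tau u .$$
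Integrate this against a measure $\nu$ attaining $\Phi(W^\tau)$. Its barycenter $\bar u$ satisfies
$$\|\bar u\|^2=\iint u\cdot v\,d\nu\,d\nu\le\|Q(\nu)\|_F\le\delta.$$
As $1-x^2\ge\eta$, we conclude that
$$\Phi(W^\tau)\le X^*+\eta^{-1}\sqrt\delta\,\|W\|_{\rm op}.$$
Take expectations and use (6). Letting $n\to\infty$ and then $\delta\to0$ gives $M_0\le\mathbb EX^*+o(\sqrt n)$. ∎

## Appendix C. Proofs of the thresholds

In Sections C.1 and C.2 we assume $s=O(\sqrt N)$ and $K=K_0+1$. We allow $s=0$, which is the base model with $Z=Z^0$. Let $P^0=\mathbb EA^0$ and
$$\ell^0(z)=\Lambda(z)-\log p(A|Z^0,\Theta^0).$$
The difference $\ell^0-\ell$ does not depend on $z$. It is a sum of $\binom s2$ independent bounded variables with mean $\kappa$, so
$$\ell^0(z)-\ell(z)=\kappa s^2/2+O_{\mathbb P}(s).\tag{7}$$
Hoeffding's inequality, a union bound and $s^2=O(N)$ show that whp
$$\max_{I,J\subset[N]}\big|\mathbf 1_I^\top(A-P^0)\mathbf 1_J\big|=O(N^{3/2}).\tag{8}$$

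Fix $0<\eta<\gamma/4$. An *$\eta$-split* is a partition obtained from $Z^0$ by cutting one $V_a$ into two parts, each with at least $\eta N$ nodes. Implicit constants may depend on $\eta$.

### C.1 The best split

**Lemma C.1.** *The maximum of $\ell^0$ over the $\eta$-splits of $V_a$ is $P_*^2|V_a|+o_{\mathbb P}(N)$.*

*Proof.* Put $n=|V_a|$. Let $\Xi$ have zero diagonal and entries
$$\Xi_{ij}=\frac{A^0_{ij}-P^0_{ij}}{\sqrt{P^0_{ij}(1-P^0_{ij})}}.$$

*Quadratic expansion.* For an $\eta$-split $z$, the matrix $P^0$ has a constant value $\theta_{kl}$ on each block, and
$$\ell^0(z)=\sum_{k\le l}N_{kl}\,\mathrm{kl}(\bar A_{kl},\theta_{kl}).$$
By (8), $\bar A_{kl}-\theta_{kl}=O(N^{-1/2})$. Replacing $A$ by $A^0$ changes $\bar A_{kl}$ by $O(1/N)$. Let $e_k$ be the indicator of the $k$-th cluster of $z$, normalized to unit length. Taylor's formula gives, uniformly in $z$,
$$\ell^0(z)=\tfrac14\sum_{k,l}(e_k^\top\Xi e_l)^2+O(\sqrt N).$$

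This sum is the same in any orthonormal basis of the span of the $e_k$. Use the basis formed by the vectors $f_b=\mathbf 1_{V_b}/\sqrt{|V_b|}$ and $u=u_B$. Here $B$ is one of the two parts, and $u_B$ is defined within $V_a$ and extended by zero. The terms $f_b^\top\Xi f_{b'}$ are $O_{\mathbb P}(1)$ and do not depend on $z$. Hence
$$\ell^0(z)=\tfrac12\|Y_\Xi(u)\|^2+O_{\mathbb P}(\sqrt N),\qquad Y_\Xi(u)=\Big(\frac{u^\top\Xi u}{\sqrt2},\,u^\top\Xi f_1,\dots,u^\top\Xi f_{K_0}\Big).\tag{9}$$

*Gaussian replacement.* For a unit vector $y=(y_0,\dots,y_{K_0})$, let $F_y(\Xi)=\max_uy\cdot Y_\Xi(u)$, over the $\eta$-splits of $V_a$. This is a maximum of at most $2^N$ linear forms with coefficients $O(1/N)$. By Efron–Stein, its variance is $O(1)$.

We apply Lindeberg's method, as in [25]. Replacing the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ costs at most $N/\beta$. The smoothed function has third partial derivatives $O(\beta^2N^{-3})$. Replacing the entries of $\Xi$ by standard Gaussians, one at a time, therefore changes its expectation by $O(\beta^2/N)$. Adding a Gaussian diagonal costs $O(1)$. With $\beta=N^{2/3}$ and $W$ an $N\times N$ GOE matrix, we obtain
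$$F_y(\Xi)=\mathbb EF_y(W)+O_{\mathbb P}(N^{1/3}).$$

*Upper bound.* Every $u$ is orthogonal to every $f_b$. So the process $y\cdot Y_W(u)$ has covariance
$$y_0^2(u\cdot v)^2+(1-y_0^2)\,u\cdot v.$$
Proposition B.1 applies to each value of $|B|$. By Gaussian concentration, maximizing over these values adds $O(\sqrt{\log n})$. Taking $y$ in finite nets of the sphere, with mesh tending to zero after $N\to\infty$, gives
$$\max_u\|Y_\Xi(u)\|\le(P_*+o_{\mathbb P}(1))\sqrt{2n}.$$

*Lower bound.* Take $y=(1,0,\dots,0)$. Let $\tau$ attain $X^*$ for the restriction of $W$ to $V_a$, with its global sign chosen at random. By invariance under sign changes, $\tau$ is uniform on the cube. Thus $B=\{i:\tau_i=1\}$ defines an $\eta$-split whp, and $\|u_B-\tau/\sqrt n\|=O_{\mathbb P}(n^{-1/2})$.

It follows that $F_y(W)\ge X^*-O_{\mathbb P}(1)$. Both variables have variance at most one, so $\mathbb EF_y(W)\ge\mathbb EX^*-O(1)$. Inserting the two bounds in (9) completes the proof. ∎

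### C.2 Reduction to splits

Let $\chi(\eta)=h(2\eta)+2\eta\log K$, where $h$ is the binary entropy. Note that $\chi(\eta)\to0$ as $\eta\to0$.

**Lemma C.2.** *Whp, every $z\in[K]^N$ with $\ell(z)\ge0$ satisfies one of the following, with error terms uniform in $z$.*

*(i) $\mathcal H(z)\le\chi(\eta)N$.*

*(ii) All clusters of $z$ have at least $\eta N/2$ nodes, and $\ell^0(z)\le P_*^2\bar n+o_{\mathbb P}(N)$. Moreover, $\bar A_{kl}=\Theta^0_{\phi(k)\phi(l)}+O(N^{-1/2})$ for a surjection $\phi:[K]\to[K_0]$.*

*Proof.* By (4), $D(z)=O(N)$. Consider two true clusters contained in different base clusters. Their rows differ at some true cluster with at least $\gamma N/2$ nodes. So in every column of $R$, the smaller of their two entries is $O(1)$.

Let $V_{\phi(k)}$ be the base cluster most represented among the nodes labelled $k$. It follows that
$$E=\{i:\phi(z_i)\ne Z_i^0\}$$
has $O(1)$ elements. In particular $\phi$ is onto, and exactly one base cluster has two preimages. Move each $i\in E$ to a label in $\phi^{-1}(Z_i^0)$. The resulting labelling $z'$ cuts one base cluster into two parts, one of which may be empty.

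Suppose that $z'$ is not an $\eta$-split. Then $z_i$ is a function of $Z_i$ outside a set of at most $2\eta N$ nodes. Since $\mathcal H/N$ is the conditional entropy of $z_i$ given $Z_i$ for a uniform node $i$, Fano's inequality gives (i).

Suppose instead that $z'$ is an $\eta$-split. The claims on sizes and block averages follow from $|E|=O(1)$ and (8). Let $\bar A$ be the matrix of block averages of $z$. The likelihoods $p(A|z,\bar A)$ and $p(A|z',\bar A)$ differ only on the $O(N)$ pairs meeting $E$. Hence
$$\log\frac{p(A|z,\bar A)}{p(A|z',\bar A)}=\sum_{i\in E}\sum_{j\ne i}\log\frac{p(A_{ij}|\Theta^0_{\phi(z_i)Z^0_j})}{p(A_{ij}|\Theta^0_{Z^0_iZ^0_j})}+O(\sqrt N).$$
There are only $NK_0$ possible inner sums. With $A^0$ in place of $A$, each has independent bounded terms and nonpositive mean. That replacement changes at most $s$ terms. By Hoeffding's inequality, whp all these sums are at most $O(\sqrt{N\log N})$. Thus $\ell^0(z)\le\ell^0(z')+o(N)$, and Lemma C.1 gives (ii). ∎

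### C.3 Proofs of Theorems 2 and 3

Let $z$ be any maximizer of $\Lambda$ over $[K_0+1]^N$. Then $\ell(z)\ge0$.

First suppose that $0\le s\le(1-\varepsilon)s_*$. By Lemma C.1 and (7),
$$\ell(z)\ge P_*^2\bar n-\kappa s^2/2-o_{\mathbb P}(N)\ge\varepsilon P_*^2\gamma N-o_{\mathbb P}(N).$$
Choose $\eta$ with $\chi(\eta)<\varepsilon P_*^2\gamma$. Then (4) excludes case (i) of Lemma C.2, so case (ii) holds.

The estimated proportions are averages of those of the labellings supported by $\widehat T$. Lemma 1 therefore gives Theorem 3(b).

For $s=0$, case (ii) and Lemma C.1 give $\max_z\ell(z)=P_*^2\bar n+o_{\mathbb P}(N)$. By Theorem 1(a), the maximum with $K_0$ labels is whp $\ell(Z^0)$, which is $O_{\mathbb P}(1)$. This proves Theorem 2.

Now suppose that $s\ge(1+\varepsilon)s_*$. Theorem 1(a) covers $s\ge C\sqrt N$, so we may assume $s=O(\sqrt N)$. By (7),
$$\ell^0(z)\ge(1+\varepsilon)^2P_*^2\bar n-o_{\mathbb P}(N),$$
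which excludes case (ii). Here $n_{\min}^2=s^2\ge2P_*^2\gamma N/\kappa$. For $\eta$ small enough, case (i) thus gives $\mathcal H(z)\le c_0n_{\min}^2/(2K)$. Lemma A.2 shows that $z\simeq Z$, and exactness follows as in Section A.3. This proves Theorem 3(a). ∎

### C.4 Proof of Theorem 4

Note that $s=O(\sqrt N)$. We compare $Z$ with $Z^0$ and with the best $\eta$-split $z'$ of a largest base cluster. All three use at most $K^*$ labels. By (5), (7) and Lemma C.1,
$$g_1:=\ell^0(Z)=\kappa s^2/2+O_{\mathbb P}(s),\qquad g_2:=\ell^0(z')=P_*^2\bar n+o_{\mathbb P}(N),$$
while $\ell^0(Z^0)\ge0$.

Put $\mu'=\mu N^{1-q}/(1-q)$. Relative to $Z^0$, the penalty of $Z$ is $\mu'p_1$, where
$$p_1=s^q+(|V_1|-s)^q-|V_1|^q=(1-o(1))s^q.$$
By concavity, cutting any base cluster in two costs at most $\mu'p_2$, where $p_2=(2^{1-q}-1)\bar n^q$. In particular, $p_1\le p_2$.

Suppose that, for some $\mu\ge0$, a solution supports the true partition. Lemma 1 gives
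$$g_1-\mu'p_1\ge0\qquad\text{and}\qquad g_1-\mu'p_1\ge g_2-\mu'p_2.$$
Eliminating $\mu'$, we find
$$g_2\le g_1+\mu'(p_2-p_1)\le\frac{g_1p_2}{p_1}.$$
The two ends of this inequality do not involve $\mu$. By the definition of $s_q$,
$$\frac{g_1p_2}{p_1}=(1+o(1))(2^{1-q}-1)\,\bar n^q\Big(\frac\kappa2s^{2-q}+O_{\mathbb P}(s^{1-q})\Big)\le\big((1-\varepsilon)^{2-q}+o_{\mathbb P}(1)\big)P_*^2\bar n.$$
This is smaller than $g_2$ whp. Hence whp no such $\mu$ exists. ∎
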